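\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newcommand{\defeq}{\triangleq}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\E}{\mathbb{E}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Propn}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Aspn}{Assumption}

\title{\LARGE \bf
A Short Proof for Nonstochastic Bandits\\ with Infinitely Many Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit nonstochastic bandits with advice from a countably infinite set of experts. Meng, Sarkar, and Dahleh showed that their meta-algorithm BEES has regret $\tilde{\mathcal{O}}\big(i^*K+\sqrt{KT}\big)$ with high probability, for $K$ actions, $T$ rounds, and a best expert of unknown index $i^*$. We give a short, self-contained proof of their theorem for the unchanged algorithm. The proof bounds the exponential moment of the regret itself. It consists of a one-round estimate for a single potential, Markov's inequality, and a sum over epochs. No confidence bounds on the experts' rewards are constructed. The argument also removes the assumption that a uniform expert is available, lowers the leading constant from $20$ to $17$, and allows adaptive adversaries.
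\end{abstract}

\section{INTRODUCTION}
In the nonstochastic bandit problem with expert advice~\cite{auer}, a \emph{learner} chooses one of $K$ actions in each of $T$ rounds and sees the reward of that action alone. An \emph{adversary} sets the rewards, and each expert recommends a distribution over the actions. The \emph{regret} measures how far the learner falls behind the best expert.

For $N$ experts, Exp4~\cite{auer} has expected regret $\mathcal{O}\big(\sqrt{KT\ln N}\big)$. Guarantees that hold with high probability are harder to obtain, because importance-weighted reward estimates can have a large variance. Exp4.P~\cite{beygelzimer} adds a variance bonus to each estimate and attains $\mathcal{O}\big(\sqrt{KT\ln(N/\delta)}\big)$ with probability at least $1-\delta$.

Meng, Sarkar, and Dahleh~\cite{meng} considered an infinite sequence of experts, finitely many of which can be queried in a round. Their algorithm, Best Expert Search (BEES), runs a variant of Exp4.P called Exp4.R in $L$ epochs. Epoch $l$ lasts $C2^l$ rounds and uses the first $c2^{\alpha l}$ experts. Their main theorem~\cite[Theorem~1]{meng} assumes that every epoch includes an expert whose advice is uniform. It states that, for suitable $\alpha$, $c$, and $C$, with probability at least $1-\delta$,
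\begin{equation}
\begin{aligned}
\text{Regret}(T) <{}& 20\sqrt{\alpha K(T+2C)\ln\frac{cL(2+T/C)}{\delta}}\\
&+2C\left(\frac{i^*}{c}\right)^{1/\alpha},
\end{aligned}
\label{eq:source}
\end{equation}
where $i^*$ is the index of the best expert.

Written out in full, the proof of \eqref{eq:source} has four layers. The first is a Freedman-style martingale inequality~\cite[Theorem~1]{beygelzimer}. The second turns it into confidence bounds on the total reward of every expert~\cite[Lemma~1]{meng}. The third compares the learner's reward with the largest upper confidence bound, using the uniform expert to control a second-order term by that same bound. This is~\cite[Lemma~4]{beygelzimer}, which rests on three auxiliary inequalities and whose adaptation to Exp4.R is omitted in~\cite{meng}. The fourth passes from the best expert of each epoch to $i^*$.

\emph{Our Contributions:} We replace the first three layers by one estimate about a single round (Lemma~\ref{lem:step}), followed by Markov's inequality. The estimate concerns the regret against an expert minus a multiple of the logarithm of that expert's normalized weight. It follows from applying $e^x\le 1+x+x^2$ twice, once in an average over experts and once in an average over actions. The second-order term is averaged in the round in which it arises. Its sum over time therefore never has to be bounded, and the uniform expert is not needed. The fourth layer becomes a direct comparison with one fixed expert. The result (Theorem~\ref{thm:main}) gives \eqref{eq:source}, with a smaller constant, for every choice of inputs for which BEES is defined. No result from the literature is used in the proof.

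\emph{Related Work:} The ingredients of our argument are known. The negative logarithm of a weight is the classical relative-entropy potential for multiplicative weights~\cite{freund}, and our first average is the usual expansion of the normalizing constant~\cite{auer,beygelzimer}. Our second average is the exponential-moment computation that underlies Freedman's inequality~\cite{freedman,beygelzimer}. Letting the bonus cancel the variance in this computation goes back to Exp3.P~\cite{auer}. Bubeck and Cesa-Bianchi~\cite[Section~3.2]{bubeck} give a particularly direct version for bandits without experts, as a concentration lemma followed by a pathwise regret bound. Neu~\cite{neu} handles expert advice with neither Freedman's inequality nor a uniform expert. His analysis also combines a pathwise bound with separate deviation bounds. It relies on different estimates and a different sampling rule, so it does not cover BEES. For combinatorial bandits, Bacchiocchi, Cesari, and Colomboni~\cite[Lemma~6]{bacchiocchi} control an analogue of our second-order term with a supermartingale of its own.

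Closest in spirit is the method of Foster, Rakhlin, Sekhari, and Sridharan~\cite{foster}. Their algorithm optimizes a one-round objective that contains the expected ratio of the comparator's consecutive normalized weights. We use a power of this ratio, matched to the bonus of Exp4.R, and put the realized regret in the same exponential. What we add to these works is this combination, which makes separate concentration and pathwise arguments unnecessary for Exp4.R.

\emph{Outline:} Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:finite} treats Exp4.R, and Section~\ref{sec:infinite} proves the bound for BEES. Section~\ref{sec:discussion} concludes. The appendix contains the two proofs for Section~\ref{sec:finite}.

\section{PROBLEM FORMULATION}\label{sec:problem}
We write $\Z$ for the positive integers and $[n]\defeq\{1,\dots,n\}$. The set $\A$ of actions has $K$ elements. In round $t\in[T]$, the adversary fixes rewards $r(t)\in[0,1]^K$, and each expert $i\in\Z$ fixes a probability vector $\xi^i(t)$ over $\A$, called its \emph{advice}. Both may depend on earlier rounds, which includes the oblivious setting of~\cite{meng}. The learner queries finitely many experts, draws an action $a(t)$, and observes $r_{a(t)}(t)$. We let $\E_t$ denote expectation given everything that precedes this draw, including $r(t)$ and the advice in round $t$.

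Expert $i$ earns $y_i(t)\defeq\sum_{b\in\A}\xi^i_b(t)r_b(t)$ in round $t$. The regret against $i$ on a set $\T$ of rounds is
\begin{equation*}
G_i(\T)\defeq\sum_{t\in\T}\big(y_i(t)-r_{a(t)}(t)\big)\le|\T| .
\end{equation*}
We abbreviate $G_i([t])$ to $G_i(t)$ and set $G_i(0)=0$. Then $\text{Regret}(T)\defeq\sup_{i\in\Z}G_i(T)$, and $i^*$ is the least index that attains the supremum. If there is none, then $i^*=\infty$ and \eqref{eq:source} is trivial.

\section{NONSTOCHASTIC BANDITS WITH FINITELY MANY EXPERTS}\label{sec:finite}
We first study a single epoch. Section~\ref{sec:algorithm} recalls Exp4.R, and Section~\ref{sec:properties} introduces the potential and bounds the regret.

\subsection{The Algorithm}\label{sec:algorithm}
Exp4.R$(\delta,T,\rho,\I)$ receives an error rate $\delta\in(0,1]$, a horizon $T$, an exploration probability $\rho\in(0,1/K]$, and a set $\I$ of $N$ experts. It sets
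\begin{equation*}
\beta\defeq\sqrt{\frac{\ln(2N/\delta)}{KT}}
\end{equation*}
and starts from the normalized weights $q_j(1)=1/N$ for $j\in\I$. In round $t$, it draws $a(t)$ from the distribution
\begin{equation}
p_b(t)=(1-K\rho)\sum_{j\in\I}q_j(t)\xi^j_b(t)+\rho,\qquad b\in\A.
\label{eq:p}
\end{equation}
It then gives expert $j$ the score $z_j(t)\defeq\hat y_j(t)+\beta\hat v_j(t)$, where
\begin{equation}
\hat y_j(t)=\frac{\xi^j_{a(t)}(t)\,r_{a(t)}(t)}{p_{a(t)}(t)},\qquad
\hat v_j(t)=\sum_{b\in\A}\frac{\xi^j_b(t)}{p_b(t)},
\label{eq:score}
\end{equation}
and updates the weights by
\begin{equation}
q_j(t+1)=\frac{q_j(t)\,e^{\rho z_j(t)/2}}{\sum_{k\in\I}q_k(t)\,e^{\rho z_k(t)/2}} .
\label{eq:update}
\end{equation}
In~\cite{meng}, Exp4.R also returns data for ranking the experts. BEES does not use this output, so we leave it out.

\subsection{Properties}\label{sec:properties}
For $i\in\I$ and $0\le t\le T$, we define the \emph{potential}
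\begin{equation*}
\Phi_i(t)\defeq G_i(t)+\frac{2}{\rho}\ln\frac{1}{q_i(t+1)} .
\end{equation*}
It is never smaller than $G_i(t)$. When expert $i$ outperforms the learner, the first term grows, but the weight of $i$ tends to grow too, which lowers the second term.

Lemma~\ref{lem:step} says that the net increase is at most $4K\beta$ per round, in the sense of an exponential moment. Proposition~\ref{prop:finite} follows by Markov's inequality. It is the regret bound of~\cite[Proposition~1]{meng}, now under Assumption~\ref{aspn:rho} alone, whose two inequalities say only that $\rho\in(0,1/K]$. Both proofs are given in the appendix.

\begin{Aspn}\label{aspn:rho}
Exp4.R is run with $\rho=\sqrt{\ln N/(KT)}$, where $N\ge2$ and $T\ge K\ln N$.
\end{Aspn}

\begin{Lemma}\label{lem:step}
Under Assumption~\ref{aspn:rho}, suppose that $\gamma\defeq K\beta\le1/7$. Then, for all $i\in\I$ and $t\in[T]$,
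\begin{equation*}
\E_t\Big[e^{\beta(\Phi_i(t)-\Phi_i(t-1))}\Big]\le e^{4\beta\gamma}.
\end{equation*}
\end{Lemma}

\begin{Propn}\label{prop:finite}
Under Assumption~\ref{aspn:rho}, with probability at least $1-\delta$, every $i\in\I$ satisfies
\begin{equation*}
G_i(T)\le7\sqrt{KT\ln(2N/\delta)} .
\end{equation*}
\end{Propn}

\section{COMPETING WITH INFINITELY MANY EXPERTS}\label{sec:infinite}
BEES (Algorithm~\ref{alg:bees}) restarts Exp4.R on longer epochs and larger sets of experts. Any given expert is missing from a few initial epochs at most, and we charge these epochs their full length. In all later epochs, Proposition~\ref{prop:finite} bounds the regret against that expert.

\begin{algorithm}[ht]
\caption{Best Expert Search (BEES)~\cite{meng}}
\label{alg:bees}
\begin{algorithmic}[1]
\State {\bfseries Input:} $\delta\in(0,1]$ and $\alpha,L,c,C\in\Z$
\For{$l=1,\dots,L$}
\State $N_l\gets c2^{\alpha l}$, \ $T_l\gets C2^l$, \ $\rho_l\gets\sqrt{\ln N_l/(KT_l)}$
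\State Run Exp4.R$(\delta/L,T_l,\rho_l,[N_l])$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in the proof in~\cite{meng}, the horizon is $T=\sum_{l=1}^LT_l=2C(2^L-1)$. Section~\ref{sec:horizons} deals with other horizons. The only hypothesis of Theorem~\ref{thm:main} is equivalent to $\rho_1\le1/K$, which is needed for the first call of Exp4.R to be defined. Corollary~\ref{cor:source} recovers Theorem~1 and Corollary~1 of~\cite{meng}.

\begin{Thm}\label{thm:main}
Let $\delta\in(0,1]$ and $\alpha,L,c,C\in\Z$ with $2C\ge K\ln(c2^\alpha)$. With probability at least $1-\delta$, BEES satisfies, for all $i\in\Z$ simultaneously,
\begin{equation}
\begin{aligned}
G_i(T)<{}&17\sqrt{\alpha KT\ln\frac{cL(2+T/C)}{\delta}}\\
&+2C\left(\frac{i}{c}\right)^{1/\alpha}.
\end{aligned}
\label{eq:main}
\end{equation}
\end{Thm}

\begin{Cor}\label{cor:source}
Under the hypothesis of Theorem~\ref{thm:main}, the bound \eqref{eq:source} holds with probability at least $1-\delta$. In particular, for any constants $\alpha,c\in\Z$, the choice $C=\lceil\alpha K\ln(16c^4/\delta)\rceil$ gives $\text{Regret}(T)=\tilde{\mathcal{O}}\big((i^*)^{1/\alpha}K+\sqrt{\alpha KT}\big)$ with that probability.
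\end{Cor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{aspn:rho} holds in every epoch, because $N_l\ge2$ and $K\ln N_l\le lK\ln N_1\le2Cl\le T_l$. Since $2^{L+1}\le2+T/C$, we also have
\begin{equation*}
\ln\frac{2N_lL}{\delta}\le\Lambda\defeq\alpha\ln\frac{cL(2+T/C)}{\delta}.
\end{equation*}
Let $\T_l$ be the set of rounds in epoch $l$. We apply Proposition~\ref{prop:finite} to each epoch, conditionally on the earlier ones, and take a union bound. With probability at least $1-\delta$, we get $G_i(\T_l)\le7\sqrt{KT_l\Lambda}$ for all $l\in[L]$ and $i\le N_l$.

On this event, fix any $i\in\Z$. Summing a geometric series gives
\begin{equation}
\begin{aligned}
\sum_{l=1}^L\sqrt{T_l}&=(1+\sqrt2)\sqrt{2C}\,\big(2^{L/2}-1\big)\\
&\le(1+\sqrt2)\sqrt T .
\end{aligned}
\label{eq:geometric}
\end{equation}
As $7(1+\sqrt2)<17$, the epochs with $N_l\ge i$ contribute less than $17\sqrt{KT\Lambda}$ to $G_i(T)$. Each epoch with $N_l<i$ has length $C2^l<C(i/c)^{1/\alpha}$. These lengths double from one epoch to the next, so such epochs contribute less than $2C(i/c)^{1/\alpha}$ in total.
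\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Take $i=i^*$ in \eqref{eq:main}. The stated choice of $C$ is admissible because $C\ge\alpha K\ln(2c)\ge K\ln(c2^\alpha)$.
\end{proof}

\subsection{Other Horizons}\label{sec:horizons}
For arbitrary $T\ge2C$, it is suggested in~\cite{meng} to take $L=\lfloor\log_2(1+T/(2C))\rfloor$ and to lengthen the last epoch to $T_L=T-S$, where $S=\sum_{l<L}C2^l$. For this schedule, \eqref{eq:main} holds unchanged for $i\le N_L$, and it holds with $4C$ in place of $2C$ for $i>N_L$.

For $i\le N_L$, only \eqref{eq:geometric} has to be checked again. We have $S\le C2^L\le T_L$, and hence
\begin{equation*}
\sqrt T-\sqrt S=\frac{T_L}{\sqrt T+\sqrt S}\ge\frac{\sqrt{T_L}}{1+\sqrt2}.
\end{equation*}
Combined with \eqref{eq:geometric} for the first $L-1$ epochs, this gives $\sum_l\sqrt{T_l}\le(1+\sqrt2)\sqrt T$, as required. For $i>N_L$, we simply have $G_i(T)\le T<4C2^L<4C(i/c)^{1/\alpha}$.

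The larger coefficient in the second case is forced by the schedule. Fix $K\ge3$, $\delta<1$, and any admissible $\alpha,c,C$, and let $T=2C(2^{L+1}-1)-1$. Let one action always pay $1$ and the others $0$. Let expert $N_L+1$ always recommend the paying action, and let all other experts be uniform. BEES then plays uniformly, so $\text{Regret}(T)/T\to1-1/K$ in probability as $L\to\infty$. If $2C(i^*/c)^{1/\alpha}$ is replaced by $\kappa C(i^*/c)^{1/\alpha}$ in \eqref{eq:source}, the right-hand side divided by $T$ tends to $\kappa/4$. Thus $\kappa=2$ fails for the lengthened schedule, and no $\kappa<4$ works for all $K$.

\section{DISCUSSION}\label{sec:discussion}
We have derived the regret bound of BEES from a one-round estimate for a single potential. The proof shows what each part of Exp4.R is for. Uniform exploration keeps the exponents in the weight update below $1$, and the bonus cancels the variance of the comparator's estimate. Neither a uniform expert nor an epoch length that depends on $\delta$ is required. Two-sided confidence bounds are still used in~\cite{meng} to rank experts and to exploit structure among them. Those results are separate from the theorem proved here, and we have not revisited them.

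\appendix

If a random variable $X\le1$ takes finitely many values, then
\begin{equation}
\ln\E\big[e^X\big]\le\E[X]+\E\big[X^2\big],
\label{eq:basic}
\end{equation}
because $e^x\le1+x+x^2$ for $x\le1$ and $\ln u\le u-1$ for $u>0$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We drop the argument $t$ and write
\begin{equation*}
a\defeq a(t),\qquad s\defeq\frac{\rho}{p_a}\in(0,1],\qquad \bar z\defeq\sum_{j\in\I}q_jz_j .
\end{equation*}
Note that $\rho\le\beta\le\gamma$ and $K\rho\le\gamma$.

We first average over experts. By \eqref{eq:p}, every action $b$ satisfies $(1-\gamma)\sum_jq_j\xi^j_b\le p_b$. Hence \eqref{eq:score} gives $(1-\gamma)\bar z\le r_a+\gamma$. Since $\gamma\le1/7$, it follows that $\bar z\le\frac43$, and then that $\bar z\le r_a+\frac73\gamma$. Moreover, $\rho\hat y_j\le s$ and $\rho\hat v_j\le1$, so $0\le\rho z_j\le s+\gamma\le2$. Applying \eqref{eq:basic} to $X=\rho z_j/2$, with $j$ drawn from $q$, yields
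\begin{equation*}
\frac2\rho\ln\sum_jq_je^{\rho z_j/2}\le\bar z+\frac{s+\gamma}{2}\,\bar z\le r_a+3\gamma+\frac23s .
\end{equation*}
By \eqref{eq:update}, the increment $\Delta\defeq\Phi_i(t)-\Phi_i(t-1)$ therefore satisfies
\begin{equation}
\begin{aligned}
\Delta&=y_i-r_a-z_i+\frac2\rho\ln\sum_jq_je^{\rho z_j/2}\\
&\le3\gamma+y_i-\beta\hat v_i+Y,
\end{aligned}
\label{eq:increment}
\end{equation}
where $Y\defeq\frac23s-\hat y_i$. In the last line, only $Y$ depends on $a$.

We now average over actions. We have $\E_t[s]=K\rho\le\gamma$, $\E_t[\hat y_i]=y_i$, and $\E_t[\hat y_i^2]=\sum_b(\xi^i_br_b)^2/p_b\le\hat v_i$. Since $0<s\le1$ and $\hat y_i\ge0$, we also have $Y\le1$ and $Y^2\le s+\hat y_i^2$. Applying \eqref{eq:basic} to $X=\beta Y$, with $a$ drawn from $p$, yields
\begin{align*}
\frac1\beta\ln\E_t\big[e^{\beta Y}\big]&\le\frac23\gamma-y_i+\beta(\gamma+\hat v_i)\\
&\le\gamma-y_i+\beta\hat v_i .
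\end{align*}
The terms in $y_i$ and $\hat v_i$ cancel those in \eqref{eq:increment}, which leaves $\ln\E_t[e^{\beta\Delta}]\le4\beta\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
With $\gamma=K\beta$, the claimed bound is $G_i(T)\le7\gamma T$. Since $G_i(T)\le T$, we may assume that $\gamma\le1/7$. We have $G_i(T)\le\Phi_i(T)$ and
\begin{equation*}
\Phi_i(0)=\frac2\rho\ln N=2\rho KT\le2\gamma T .
\end{equation*}
Using Lemma~\ref{lem:step} for $t=T,\dots,1$ thus gives $\E\big[e^{\beta G_i(T)}\big]\le e^{6\beta\gamma T}$. By Markov's inequality,
\begin{equation*}
\mathbb{P}\big(G_i(T)>7\gamma T\big)\le e^{-\beta\gamma T}=\frac{\delta}{2N}.
\end{equation*}
A union bound over $i\in\I$ completes the proof.
\end{proof}

\end{document}
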